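# Confidence-Based Active Learning by Querying Pairwise Disagreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active learner receives unlabelled examples and must reach a target excess error while requesting few labels. Zhang and Chaudhuri showed that the number of labels needed is controlled by how often an optimal confidence-rated predictor abstains. We give a short proof of their agnostic and Tsybakov bounds, for a single learner that knows none of the noise parameters. The learner has one query rule: while two candidates disagree on many unqueried examples, query those examples. After one use of the normalized VC inequality, the analysis is a deterministic counting argument. We also give a short separate analysis of the original algorithm.

## 1 Introduction

In many learning problems examples are cheap and labels are expensive. A standard way to save labels is to keep a set of candidate classifiers and query only where they disagree [CAL94, BBL09, DHM07]. This can still be wasteful, because a large part of the disagreement region may matter very little to each individual pair of candidates.

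Zhang's report [Zha], and the corresponding paper with Chaudhuri [ZC14], show that this part can be ignored. Their main result [Zha, Theorems 8 and 9] replaces the mass of the disagreement region by the abstention probability of a predictor that is allowed a small error.

Here we prove this result from two observations.

- **The predictor need not be computed.** When two candidates disagree on many examples, any accurate predictor abstains on most of them. Querying those examples therefore costs at most twice the number of abstentions among them.
- **The noise need not be estimated.** The sample size needed to compare the candidates is controlled by their diameter, which can be read from unlabelled data.

Section 2 sets up the problem and Section 3 discusses earlier solutions. Sections 4.1–4.3 give the proof, using a simpler learner with the same inputs and guarantees as the original. Because the theorems of [Zha] name a particular algorithm, Section 4.4 shows that the second observation also shortens the analysis of that algorithm. Nothing else depends on Section 4.4.

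## 2 The Problem and the Model

### 2.1 Active Learning

Examples $(x_1,y_1),(x_2,y_2),\dots$ are drawn independently from a distribution $D$ on $\mathcal X\times\{0,1\}$. The learner sees the $x_i$, and obtains $y_i$ only by querying it. It is given a class $\mathcal H$ of VC dimension $d\ge1$ and parameters $\epsilon,\delta\in(0,1)$. We make the usual measurability assumptions.

Let $h^*$ minimize $\mathrm{err}(h)=\mathbb P(h(x)\ne y)$ over $\mathcal H$, and write

$$e(h)=\mathrm{err}(h)-\mathrm{err}(h^*),\qquad \rho(h,h')=\mathbb P(h(x)\ne h'(x)).$$

Let $B(h^*,r)=\{h\in\mathcal H:\rho(h,h^*)\le r\}$. The goal is to output $\hat h\in\mathcal H$ with $e(\hat h)\le\epsilon$, with probability at least $1-\delta$. We write $\mathbb P_n,e_n,\rho_n$ for the empirical versions on the first $n$ examples.

### 2.2 Noise Models

Define the set of $r$-good classifiers and its radius:

$$G_r=\{h\in\mathcal H:e(h)\le r\},\qquad R_r=\sup_{h\in G_r}\rho(h,h^*).$$

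The noise models will be used only to bound $R_r$.

**Agnostic.** Let $\nu=\mathrm{err}(h^*)$. Since $\rho(h,h^*)\le \mathrm{err}(h)+\mathrm{err}(h^*)$, we have $R_r\le2\nu+r$.

**Tsybakov Noise Condition.** For $C>0$ and $\kappa\ge1$, the $(C,\kappa)$ condition says that $\rho(h,h^*)\le C\,e(h)^{1/\kappa}$ for all $h\in\mathcal H$. It gives $R_r\le Cr^{1/\kappa}$.

### 2.3 Confidence-Rated Prediction

A confidence-rated predictor is a function $\pi(x,u)\in\{0,1,\perp\}$, where $u$ is an independent uniform seed in $[0,1]$ and $\perp$ means abstention. It *contradicts* $h$ when $\pi(x,u)=1-h(x)$. Following [Zha], for $V\subseteq\mathcal H$ let

$$\Phi(V,\eta)=\inf\{\mathbb P(\pi=\perp):\ \mathbb P(\pi\text{ contradicts }h)\le\eta\text{ for all }h\in V\}.$$

Enlarging $V$ can only increase this quantity. We abbreviate $\Phi_r=\Phi(G_r,r/256)$.

### 2.4 Deviation Bounds from Passive Learning

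We use two classical results. Sauer's lemma implies that $\mathcal H$ labels any $m$ points in at most $(3+3m/d)^d$ ways. The other is the normalized VC inequality; see [BBL05, Theorem 5.1] or [CGM19].

**Fact 1.** *Suppose a family of events picks out at most $M$ subsets of any $2n$ points, and let $\sigma\ge\frac4n\ln\frac{8M}{\beta}$. With probability at least $1-\beta$ over $n$ independent draws, every event $A$ in the family satisfies*

$$|\mathbb P_n(A)-\mathbb P(A)|\le\sqrt{\sigma\max(\mathbb P_n(A),\mathbb P(A))}.$$

This implies $|\sqrt{\mathbb P_n(A)}-\sqrt{\mathbb P(A)}|\le\sqrt\sigma$, and hence

$$\mathbb P_n(A)\le2\mathbb P(A)+2\sigma,\qquad |\mathbb P_n(A)-\mathbb P(A)|\le2\sqrt{\sigma\mathbb P_n(A)}+\sigma.\tag{1}$$

Consider the events $A_h^+=\{h(x)\ne y=h^*(x)\}$ and $A_h^-=\{h(x)=y\ne h^*(x)\}$. Their probabilities have sum $\rho(h,h^*)$ and difference $e(h)$, and likewise on the sample. So if both satisfy (1), then

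$$\rho_n(h,h^*)\le2\rho(h,h^*)+4\sigma,\qquad |e_n(h)-e(h)|\le\sqrt{8\sigma\rho_n(h,h^*)}+2\sigma.\tag{2}$$

## 3 Existing Solutions

### 3.1 Confidence-Based Active Learning

The learner of [Zha, ZC14] generalizes margin-based active learning [BBZ07, BL13]. In each epoch it draws a fresh pool and computes an optimal predictor by linear programming. It then samples labels from the predictor's abstention distribution, doubling the sample until an empirical Bernstein test is passed.

**Pros and Cons.** The method applies to every VC class and adapts to the noise. Its proof, however, moves among the population, the pool, the reweighted pool and the labelled sample. Reweighting can make $h^*$ suboptimal, so the proof introduces an approximate Tsybakov condition and analyzes the stopping test separately for each noise model.

### 3.2 Subregions and Pairwise Disagreements

Hanneke [Han16] uses $\Phi$ to refine passive learning bounds, and the tutorial [HN19] presents the method as querying a subregion of the disagreement region.

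The closest work to our query rule is [Han25], which grows a region from the disagreement sets of pairs of candidates. As we recall it, that paper also compares this region with $\Phi$ by a charging argument. We therefore claim neither the pairwise loop nor the charging idea as new. Related constructions appear in [PZ21, HWX26].

Choosing a sample size from the geometry of the surviving candidates also has precedents [Kol10, KZJJ21]. So does simulating a passive learner on one sequence of examples [CAL94, DHM07].

**Pros and Cons.** The result of [Han25] has a better leading term in the agnostic case than the theorem considered here. To obtain it, that learner handles the isolated region and its complement separately. Our contribution is to use the pairwise loop as the entire query rule, on a sample whose size is set by the diameter. No distribution is then reweighted or conditioned on a data-dependent region, and one argument covers both noise models.

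Table 1: Ingredients of the two proofs

| Task | [Zha, ZC14] | Sections 4.1–4.3 |
|---|---|---|
| Choosing queries | Linear program, then resampling | Pairwise disagreements |
| Choosing sample sizes | Stopping test on labelled data | Unlabelled diameter |
| Concentration | Each pool and each resample | One event for the whole run |
| Noise conditions | Transferred to each reweighted pool | Substituted in the final sum |

## 4 Pair-Based Active Learning

### 4.1 The Algorithm

Let $K=\lceil\log_2(1/\epsilon)\rceil$, and call $2^K\epsilon,\dots,4\epsilon,2\epsilon$ the *scales*. They all lie in $[2\epsilon,2)$. For a sufficiently large absolute constant $c_0$, put

$$L=c_0\Big(d\ln\frac2\epsilon+\ln\frac1\delta\Big).$$

Let $\Delta_n(V)=\max_{h,h'\in V}\rho_n(h,h')$. Computing it requires no labels.

**Algorithm 1.** Start with $V=\mathcal H$. For each scale $r$, in decreasing order, run the following epoch.

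1. Take the least $n\ge1$ with $nr^2\ge2^{10}L\,(\Delta_n(V)+r)$.
2. Set $Q=\emptyset$. While some $h,h'\in V$ disagree at more than $nr/8$ indices in $\{1,\dots,n\}\setminus Q$, query those indices and add them to $Q$.
3. Let $M(h)$ be the number of mistakes of $h$ on $Q$. Keep in $V$ only those $h$ with $M(h)\le\min_{g\in V}M(g)+nr/4$.

Return any $\hat h\in V$.

### 4.2 Consistency and the Cost of an Epoch

For the analysis only, attach an independent seed $u_i$ to each example. For each scale $r$, fix a predictor $\pi_r$ with

$$\mathbb P(\pi_r=\perp)\le\Phi_r+\frac r{256},\qquad \mathbb P(\pi_r\text{ contradicts }h)\le\frac r{256}\quad\text{for all }h\in G_r.\tag{3}$$

These predictors do not depend on the data. Let $\mathcal A$ consist of the events $A_h^+$, $A_h^-$, $\{\pi_r\text{ contradicts }h\}$ and $\{\pi_r=\perp\}$, over all $h\in\mathcal H$ and all scales $r$. Let $N=\lceil2^{12}L/\epsilon^2\rceil$.

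**Lemma 1.** *With probability at least $1-\delta$, (1) holds with $\sigma=L/n$ for all $A\in\mathcal A$ and all $n\le N$.*

*Proof.* For each type of event and each scale, the subset picked out of a finite set of points is determined by the labels that $h$ gives them. So $\mathcal A$ picks out at most $(2K+2)(3+6N/d)^d$ subsets of any $2N$ or fewer points. Apply Fact 1 with $\beta=\delta/N$ and take a union bound over $n$. It suffices that

$$L\ge4\ln\frac{8N(2K+2)}{\delta}+4d\ln\Big(3+\frac{6N}d\Big).$$

Put $\ell=L/c_0$. Since $d\ln(1+\ell/d)\le\ell$, the right side is $O(\ell\ln c_0)$, which is at most $c_0\ell$ for large $c_0$. ∎

Until the end of Section 4.3 we work on this event, and all arguments are deterministic.

**Lemma 2.** *If an epoch begins with $h^*\in V\subseteq G_r$, then it uses*

$$n\le\bar n:=\lceil2^{12}L(R_r+r)/r^2\rceil\le N$$

*examples, and it ends with $h^*\in V\subseteq G_{r/2}$.*

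*Proof.* We have $\bar n\le N$ because $R_r+r\le3$ and $r\ge2\epsilon$. By (2) and the triangle inequality,

$$\Delta_{\bar n}(V)\le4R_r+8L/\bar n\le4R_r+r.$$

So $\bar n$ passes the test in Step 1, and $n\le\bar n$.

With $\sigma=L/n$, that test gives $\sigma\Delta_n(V)\le r^2/2^{10}$ and $\sigma\le r/2^{10}$. Since $h^*\in V$, (2) yields $|e_n(h)-e(h)|\le r/8$ for all $h\in V$. After Step 2, $h$ and $h^*$ disagree at no more than $nr/8$ indices outside $Q$. Therefore

$$\Big|\frac{M(h)-M(h^*)}n-e(h)\Big|\le\frac r4\qquad\text{for all }h\in V.$$

As $e(h)\ge0$, this gives $M(h^*)\le M(h)+nr/4$ for all $h\in V$, so $h^*$ survives. Any survivor $h$ has $M(h)-M(h^*)\le nr/4$, so $e(h)\le r/2$. ∎

**Lemma 3.** *In the same situation, $|Q|\le8n\Phi_r$.*

*Proof.* Use (1), (3) and $\sigma\le r/2^{10}$. Among the first $n$ indices, $\pi_r$ abstains at no more than $2n\Phi_r+nr/32$, and it contradicts any given $h\in V$ at no more than $nr/32$.

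Wherever two candidates disagree, $\pi_r$ either abstains or contradicts one of them. So it abstains on all but at most $nr/16$ indices of each batch added in Step 2. Each batch has more than $nr/8$ indices, so $\pi_r$ abstains on at least half of it. The batches are disjoint, and hence

$$|Q|/2\le2n\Phi_r+nr/32.$$

If $Q$ is nonempty, it contains a batch, so $nr/32<|Q|/4$. The claim follows. ∎

### 4.3 Label Complexity

**Theorem 1.** *For any $D$, with probability at least $1-\delta$, Algorithm 1 returns $\hat h\in\mathcal H$ with $e(\hat h)\le\epsilon$, and its number of queries is at most*

$$2^{16}L\sum_{\text{scales }r}\frac{\Phi_r\,(R_r+r)}{r^2}.\tag{4}$$

*Proof.* The first scale is at least $1$, so initially $h^*\in V=\mathcal H=G_r$. By Lemma 2 and induction, every epoch begins with $h^*\in V\subseteq G_r$, and the last ends with $V\subseteq G_\epsilon$. Now sum Lemma 3 over the epochs, using $n\le2^{13}L(R_r+r)/r^2$. ∎

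The two bounds of [Zha] follow by substitution.

**Theorem 2 (Agnostic).** *Let*

$$\psi=\sup_{r\ge\epsilon}\frac{\Phi(B(h^*,2\nu+r),\,r/256)}{2\nu+r}.$$

*With probability at least $1-\delta$, Algorithm 1 has $e(\hat h)\le\epsilon$ and its number of queries is*

$$O\Big(\psi\cdot\Big(d\ln\frac2\epsilon+\ln\frac1\delta\Big)\Big(\ln\frac2\epsilon+\frac{\nu^2}{\epsilon^2}\Big)\Big).$$

*Proof.* Since $R_r\le2\nu+r$, monotonicity of $\Phi$ gives $\Phi_r\le\psi\cdot(2\nu+r)$. The summand in (4) is thus at most $2\psi\cdot(2\nu+r)^2/r^2\le\psi\cdot(4+16\nu^2/r^2)$. There are $K$ scales, and $\sum_r r^{-2}\le\epsilon^{-2}$. ∎

**Theorem 3 (Tsybakov).** *Suppose the $(C,\kappa)$ condition holds, and let*

$$\psi'=\sup_{r\ge\epsilon}\frac{\Phi(B(h^*,Cr^{1/\kappa}),\,r/256)}{r^{1/\kappa}}.$$

*With probability at least $1-\delta$, Algorithm 1 has $e(\hat h)\le\epsilon$ and its number of queries is*

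$$O\Big((C+1)\,\psi'\cdot\Big(d\ln\frac2\epsilon+\ln\frac1\delta\Big)\ln\frac2\epsilon\cdot\epsilon^{2/\kappa-2}\Big).$$

*Proof.* Since $R_r\le Cr^{1/\kappa}$, we have $\Phi_r\le\psi' r^{1/\kappa}$. Also $r\le2r^{1/\kappa}$, as $r<2$. Each of the $K$ summands in (4) is thus at most $(C+2)\psi' r^{2/\kappa-2}\le(C+2)\psi'\epsilon^{2/\kappa-2}$. ∎

These are the bounds of Theorems 8 and 9 in [Zha], with the same radii, the same tolerance $r/256$ and the same powers of $\ln(1/\epsilon)$.

The factor $C+1$ is left implicit there, but dependence on $C$ is necessary. On a one-point domain with $\mathbb P(y=1)=\frac12\pm\epsilon$, we have $\kappa=1$, $C=1/(2\epsilon)$ and $\psi'\le1/\epsilon$, while order $1/\epsilon^2$ labels are needed.

Lemma 2 also shows that Algorithm 1 reads only $O(L(\nu+\epsilon)/\epsilon^2)$ unlabelled examples. The original pools have size of order $L/\epsilon^2$.

### 4.4 The Original Algorithm

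We now bound the cost of Algorithm 6 of [Zha]. The report leaves some parameters unspecified and omits the slack $t/2$ below, so we follow the complete description in [ZC14]. We take the numerical constant $c$ to be sufficiently large. At scale $r=2^j\epsilon$, with $\delta_r=\delta/(2j^2)$, an epoch runs as follows.

1. Draw a fresh pool of $n=\lceil cr^{-2}(d\ln(4/r)+\ln(1/\delta_r))\rceil$ examples. On this pool, find the randomized predictor of least abstention that contradicts each $h\in V$ with probability at most $r/64$. Let its abstention probabilities be $\gamma_i$, with mean $\phi$. If $\phi=0$, end the epoch. Otherwise let $\Gamma$ be the distribution on the pool with weights proportional to $\gamma_i$, and put $t=r/(8\phi)$.
2. For $m=2,4,8,\dots$, query $m$ draws from $\Gamma$, and let $g$ minimize their empirical error $\mathrm{err}_m$ over $V$. With $s=\frac cm(d\ln(2+m/d)+\ln(1/\delta_r))$, set
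$$w(h)=s+\sqrt{s\rho_m(h,g)},\qquad V'=\{h\in V:\mathrm{err}_m(h)-\mathrm{err}_m(g)\le t/2+w(h)\}.$$
Once $w\le t/6$ throughout $V'$, replace $V$ by $V'$ and end the epoch.

Here the subscripts $m$ and $\Gamma$ refer to the labelled sample and to the distribution $\Gamma$.

**Lemma 4.** *Suppose such an epoch begins with $h^*\in V\subseteq G_r$, and let $a=\Phi_r(\min(R_r,\Phi_r)+r)/r^2$. With probability at least $1-\delta_r$, it ends with $h^*\in V\subseteq G_{r/2}$ after $O\big(a\,(d\ln(2+a)+\ln(1/\delta_r))\big)$ queries.*

*Proof.* By Fact 1, except with probability $\delta_r/2$, the events $A_h^\pm$ and the events concerning $\pi_r$ all have pool frequency within $r/512$ of their probability. Given the pool, apply Fact 1 to $\Gamma$ with $\beta=\delta_r/(2m)$. Except with further probability $\delta_r/2$, (2) holds under $\Gamma$ with $\sigma=s/8$ for every $m$. (The derivation of (2) did not use optimality of $h^*$.)

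*The pool.* By (3), the outputs of $\pi_r$ are feasible in Step 1, so $\phi\le\Phi_r+3r/512$. If $\Phi_r\le r/256$, they remain feasible when each $\perp$ is changed to $0$, since $3r/512+5r/512=r/64$. Thus either $\phi=0$, or $a>1/256$ and $\phi\le3\Phi_r$.

Adding the constraints for $h\in V$ and for $h^*$ gives $\frac1n\sum_i(1-\gamma_i)I(h(x_i)\ne h^*(x_i))\le r/32$. Also $|e_n(h)-e(h)|\le r/256$. If $\phi=0$, these give $V\subseteq G_{r/2}$ and we are done. Otherwise they give

$$|\phi\,e_\Gamma(h)-e(h)|\le r/16=\phi t/2.\tag{5}$$

*Consistency.* By (5), $e_\Gamma(g)\ge-t/2$. Then (2) gives $-e_m(g)\le t/2+w(h^*)$, so $h^*\in V'$. At termination, (2) and the triangle inequality show that every $h\in V'$ satisfies

$$e_\Gamma(h)\le e_m(h)+w(h)+w(h^*)\le t/2+2w(h)+w(h^*)\le t.$$

By (5), $e(h)\le3r/16\le r/2$.

*Cost.* Every $h\in V$ has $\rho_\Gamma(h,h^*)\le b:=\min(1,(R_r+r)/\phi)$. By (2), $\rho_m(h,g)\le4b+s$, so $w\le2s+2\sqrt{sb}$ on all of $V$. The loop therefore stops once $1/s\ge576(b+t)/t^2$. Since

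$$\frac{b+t}{t^2}=\frac{64\,\phi\,(\phi b+r/8)}{r^2}=O(a),$$

this happens for some $m=O\big(a\,(d\ln(2+a)+\ln(1/\delta_r))\big)$. The total number of queries is less than $2m$. ∎

We have $\sum_r\delta_r\le\delta$, $a\le\Phi_r(R_r+r)/r^2$ and $d\ln(2+a)+\ln(1/\delta_r)=O(L)$. So the original algorithm also satisfies (4) up to a constant, and hence Theorems 2 and 3. Retaining the factor $\ln(2+a)$, which is $O(\ln(2+\Phi_r/r))$, gives the finer logarithmic factors stated in [ZC14].

## 5 Conclusion and Open Questions

The confidence-based label complexity bounds follow from one uniform deviation event and a count of abstentions. The predictor is needed only in the analysis, and the noise model only in the final sum. Two questions remain for this approach.

- Step 2 of Algorithm 1 searches for two candidates that are far apart outside $Q$. Can this be done efficiently with an empirical risk minimization oracle?
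- Algorithm 1 revisits its examples. Is there an equally short proof for a learner that must decide on each example as it arrives?
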